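# A short proof of local superlinear convergence for an inexact regularized Newton method under an error bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the local convergence theorem of Nguyen and Tran for an inexact regularized Newton method. The objective has a locally Lipschitz Hessian, and its gradient provides a local error bound at a possibly nonisolated minimizer. One mean value inequality shows that certain balls around the iterates are nested. This inclusion yields the localization of the iterates, their convergence to a minimizer and a superlinear rate, with explicit constants. We require that the method accept every trial iterate which reduces the gradient norm by a fixed factor. This requirement is not written in the original statement, but it is implied by its conclusion, and an example shows that it cannot be omitted.

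**Keywords:** *Unconstrained optimization, regularized Newton method, inexact solves, local error bound, nested balls.*

## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $f$ is twice differentiable and need not be convex. Its solution set is denoted by $\mathcal S$. The classical local theory of Newton's method rests on the second order sufficient condition [1], which excludes nonisolated solutions. Regularized Newton methods remain fast under the weaker assumption that the gradient norm locally bounds the distance to $\mathcal S$, up to a constant. See [2, 3] for convex problems and [4, 5] for nonconvex ones.

Nguyen and Tran [6] studied an inexact version of the outer-inner method of Armand and Lankoandé [5]. At an iterate $x_k$, the gradient is modeled by the affine map

$$G_k(y):=\nabla f(x_k)+(H_k+\theta_k I)(y-x_k), \tag{2}$$

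where $H_k$ is a positive semi-definite shift of the Hessian and $\theta_k>0$. A trial iterate is any point $x_k^+$ with

$$\|G_k(x_k^+)\|\le\eta_k, \tag{3}$$

for a tolerance $\eta_k$. Their main result [6, Theorem 4] says that, once an iterate is close to a solution at which the error bound holds, all trial iterates are accepted and the sequence converges superlinearly to a solution.

The proof in [6] uses three lemmas, which bound the Hessian shift, the step length and the new distance to $\mathcal S$. The first is quoted from [5], and the passage from the lemmas to the theorem is referred to [7]. The customary way to make this passage, as in [8, 9], is to estimate sums of step lengths. One shows that the iterates stay in the neighborhood, then that they form a Cauchy sequence, and finally that their distance to the limit is comparable to their distance to $\mathcal S$.

Recently, Lee and Wright [10, Section 2] gave a concise analysis for a much wider class of problems. It also consists of a step lemma, a residual lemma and a summation of steps. Their error bound is assumed on a whole sublevel set of the residual, and their Theorems 2.3–2.5 give rates for the residual and for the distance to $\mathcal S$. To reach the theorem of [6] along that route, one must still bound the shift, localize the iterates and transfer the rate to the iterates.

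In this paper, we prove the whole theorem from two observations about a ball $D_k$ centered at $x_k$, with radius proportional to $\|\nabla f(x_k)\|$.

* The map $\nabla f-G_k$ is $2\theta_k$-Lipschitz on $D_k$. Evaluating it at two points bounds both the step and the new gradient. This replaces the two Taylor expansions and the inverse matrix identity of [6]. The error bound is applied only at $x_k$.
* These bounds give $D_{k+1}\subset D_k$. This one inclusion replaces the three arguments on sums of step lengths.

The contribution is this shorter argument, and its ingredients have precedents. The bound on the shift is known [4, 5]. Comparing the trial iterate with a nearby solution through the strong monotonicity of the model is the idea of [11, Lemma 4] and [10, Lemma 2.1]. Nested balls are familiar from Kantorovich-type majorant arguments, see [12]. A two-sided comparison of error and residual is also used to obtain rates in [13]. No result of these works is used in our proof.

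One point in the statement of [6] needs correction. Its acceptance tolerances are only required to tend to zero, so they may be small enough to reject every trial iterate. We therefore make explicit a condition on the acceptance test, (5) below. It holds on every run for which the conclusion of [6, Theorem 4] is true, so no valid case is lost.

Section 2 fixes the notation and describes the algorithm. Section 3 contains the entire proof. Section 4 shows that the acceptance condition is needed and that the order of convergence is sharp. Section 5 concludes.

## 2. NOTATION AND ALGORITHM DESCRIPTION

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B(x,r)$ for the open ball with center $x$ and radius $r$. For symmetric matrices, $M\succeq N$ means that $M-N$ is positive semi-definite, and $\lambda_{\min}(M)$ is the least eigenvalue of $M$. The distance from $x$ to $\mathcal S$ is $\mathrm d(x)$, and $\bar x$ is any point of $\mathcal S$ nearest to $x$. Throughout,

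$$g_k:=\|\nabla f(x_k)\|.$$

---

**Algorithm 1** ($k$th iteration) [6]

*Input:* $\gamma,\kappa,\bar\theta,\eta_{-1}>0$, $\sigma\in(0,1)$, $\beta_1\ge1$, $\epsilon\ge0$ and $x_0\in\mathbb R^n$.

1. Stop if $g_k\le\epsilon$.
2. Select $\delta_k$ such that $H_k:=\nabla^2f(x_k)+\delta_kI\succeq0$ and
$$0\le\delta_k\le\beta_1\max\{0,-\lambda_{\min}(\nabla^2f(x_k))\}. \tag{4}$$
Put $\theta_k=\min\{\gamma g_k^\sigma,\bar\theta\}$ and $\eta_k=\kappa\min\{g_k^{1+\sigma},\eta_{k-1}\}$.
3. Find $x_k^+$ satisfying (3).
4. Select $\zeta_k>0$, in such a way that $\zeta_k\to0$. Put $x_{k+1}=x_k^+$ if $\|\nabla f(x_k^+)\|\le\zeta_k$. If not, let inner iterations produce a point $x_{k+1}$ with $g_{k+1}\le\zeta_k$.
5. Increase $k$ by one and return to Step 1.

---

We allow $\delta_k=0$, which (4) forces when $\nabla^2f(x_k)\succeq0$. We also allow $\epsilon=0$, since $g_{k+1}\le\zeta_k\to0$ shows that no run is infinite otherwise. Along an infinite run, $g_k>0$ for all $k$.

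Fix any $\rho\in(0,1/2]$. The only property of Step 4 that we use is

$$\|\nabla f(x_k^+)\|\le\rho g_k\quad\Longrightarrow\quad x_{k+1}=x_k^+. \tag{5}$$

It holds whenever $\zeta_k\ge\rho g_k$. This covers the rule $\zeta_k=\rho g_k$ and its nonmonotone variants. Since $g_k\le\zeta_{k-1}$, it also covers, for $k\ge1$, every prescribed sequence with $\zeta_k\ge\rho\zeta_{k-1}$. Finally, (5) holds when the test is switched off and all trial iterates are taken, as in the experiments of [6].

## 3. ASYMPTOTIC ANALYSIS OF THE ALGORITHM

The assumptions on the problem are those of [6].

**Assumption 1.** The Hessian $\nabla^2f$ exists and is locally Lipschitz continuous, and $\mathcal S\neq\emptyset$.

As in [6], we use that $\mathcal S$ is closed, so nearest points exist. Closedness is automatic for the set of global minimizers, and the proof applies equally to any closed set of local minimizers. On $\mathcal S$ we have $\nabla f=0$ and $\nabla^2f\succeq0$.

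**Assumption 2.** There are $x^*\in\mathcal S$ and $\tau>0$ such that $\mathrm d(x)\le\tau\|\nabla f(x)\|$ for all $x$ near $x^*$.

Increasing $\tau$ if necessary, we take $\tau\ge\kappa/\gamma$. Choose $\ell,L,r>0$ such that, for all $x,y\in B(x^*,r)$,

$$\|\nabla f(x)-\nabla f(y)\|\le\ell\|x-y\|, \tag{6}$$

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|, \tag{7}$$

$$\mathrm d(x)\le\tau\|\nabla f(x)\|, \tag{8}$$

$$(8+\beta_1)L\tau\|\nabla f(x)\|\le\gamma\|\nabla f(x)\|^\sigma\le\min\Big\{\bar\theta,\frac{\rho}{9\tau}\Big\}. \tag{9}$$

Condition (9) holds for small $r$ because $\nabla f(x^*)=0$ and $0<\sigma<1$. Define the closed balls

$$D_k:=\{y\in\mathbb R^n:\|y-x_k\|\le8\tau g_k\}.$$

We first estimate a single iteration.

**Lemma 1.** *Under Assumptions 1 and 2, if $g_k>0$ and $D_k\subset B(x^*,r)$, then $\bar x_k\in D_k$ and*

$$\|x_k^+-x_k\|\le4\tau g_k,\qquad\|\nabla f(x_k^+)\|\le9\tau\theta_kg_k. \tag{10}$$

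*Proof.* By (9), $\theta_k=\gamma g_k^\sigma$, so $\eta_k\le\kappa g_k^{1+\sigma}\le\tau\theta_kg_k$. By (8), $\|\bar x_k-x_k\|\le\tau g_k$, so $\bar x_k\in D_k$. Since $\nabla^2f(\bar x_k)\succeq0$, (7) gives $\nabla^2f(x_k)\succeq-L\tau g_kI$, and then (4) gives $\delta_k\le\beta_1L\tau g_k$.

The map $\nabla f-G_k$ vanishes at $x_k$. By (7) and (9), its Jacobian at $y\in D_k$ satisfies

$$\|\nabla^2f(y)-\nabla^2f(x_k)-(\delta_k+\theta_k)I\|\le(8+\beta_1)L\tau g_k+\theta_k\le2\theta_k.$$

Hence, by the mean value inequality,

$$\|\nabla f(y)-G_k(y)\|\le2\theta_k\|y-x_k\|\qquad\text{for all }y\in D_k. \tag{11}$$

Taking $y=\bar x_k$ gives $\|G_k(\bar x_k)\|\le2\tau\theta_kg_k$. From $H_k\succeq0$ and (3), we get

$$\theta_k\|x_k^+-\bar x_k\|\le\|G_k(x_k^+)-G_k(\bar x_k)\|\le\eta_k+2\tau\theta_kg_k\le3\tau\theta_kg_k.$$

Thus $\|x_k^+-x_k\|\le3\tau g_k+\tau g_k=4\tau g_k$. We may therefore take $y=x_k^+$ in (11), which gives $\|\nabla f(x_k^+)\|\le\eta_k+8\tau\theta_kg_k\le9\tau\theta_kg_k$. □

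We now state and prove the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and put $R=r/(1+8\tau\ell)$. Consider an infinite run of Algorithm 1 and an index $k_0$ such that $x_{k_0}\in B(x^*,R)$ and Step 4 obeys (5) for $k\ge k_0$. Then $x_{k+1}=x_k^+$ for all $k\ge k_0$, the sequence $\{x_k\}$ converges to some $\widehat x\in\mathcal S$, and*

$$\|x_{k+1}-\widehat x\|\le72\gamma\tau^2\ell^{1+\sigma}\|x_k-\widehat x\|^{1+\sigma}\qquad\text{for all }k\ge k_0. \tag{12}$$

*In particular,*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-\widehat x\|}{\|x_k-\widehat x\|}=0.$$

*Proof.* By (6), $g_{k_0}<\ell R$, so $D_{k_0}\subset B(x^*,r)$. Suppose that $D_k\subset B(x^*,r)$ for some $k\ge k_0$. By (10) and (9), $\|\nabla f(x_k^+)\|\le\rho g_k$. Hence $x_{k+1}=x_k^+$ by (5), $g_{k+1}\le g_k/2$, and

$$\|x_{k+1}-x_k\|+8\tau g_{k+1}\le4\tau g_k+4\tau g_k=8\tau g_k.$$

This says that $D_{k+1}\subset D_k$. By induction, all of this holds for every $k\ge k_0$.

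The compact sets $D_k\cap\mathcal S$, $k\ge k_0$, are thus nested, and they are nonempty by Lemma 1. Let $\widehat x$ be a common point. Then $\|x_k-\widehat x\|\le8\tau g_k\to0$, and (10) gives

$$\|x_{k+1}-\widehat x\|\le8\tau g_{k+1}\le72\gamma\tau^2g_k^{1+\sigma}.$$

Since $0<g_k\le\ell\|x_k-\widehat x\|$ by (6), both (12) and the limit follow. □

The radius $R$ and the constant in (12) do not depend on the run. The conclusion $x_{k+1}=x_k^+$ trivially implies (5). Therefore, for an infinite run with $x_{k_0}\in B(x^*,R)$ and arbitrary tolerances $\zeta_k$, the conclusion of [6, Theorem 4] holds if and only if (5) holds for all $k\ge k_0$.

## 4. EXAMPLES

Let $f(u,v)=v^2/2$ on $\mathbb R^2$. Then $\mathcal S=\mathbb R\times\{0\}$ and $\mathrm d(x)=\|\nabla f(x)\|$, so Assumptions 1 and 2 hold at $x^*=(0,0)$. Write $x_k=(u_k,v_k)$, take $\epsilon=0$, and solve the linear systems exactly. Then $\delta_k=0$ and

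$$x_k^+=\Big(u_k,\ \frac{\theta_k}{1+\theta_k}v_k\Big).$$

### 4.1. The acceptance condition cannot be omitted

Start at $x_0=(1,1)$ and choose

$$\zeta_k=\frac{\theta_kv_k}{2(1+\theta_k)}=\frac12\|\nabla f(x_k^+)\|.$$

Every trial iterate is rejected. Step 4 permits the inner iterations to return $x_{k+1}=(u_k/2,\zeta_k)$. Then $u_k=2^{-k}$ and $0<v_k\le2^{-k}$, so the run is infinite and $\zeta_k\to0$, as required. The iterates converge to $x^*$, and so enter every ball around it. Nevertheless, $x_{k+1}\ne x_k^+$ and

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\ge\frac1{2\sqrt2}\qquad\text{for all }k.$$

Thus $\zeta_k\to0$ alone guarantees neither acceptance nor a superlinear rate.

### 4.2. The order of convergence is sharp

Start at $x_0=(0,v_0)$ with $0<v_0<R$, and choose $\zeta_k=\rho g_k$. As in the proof of Theorem 2, all trial iterates are accepted. Hence $u_k=0$, $v_k>0$, $v_k\to0$, and

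$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|^{1+\sigma}}=\frac{\gamma}{1+\theta_k}\longrightarrow\gamma>0.$$

The exponent $1+\sigma$ in (12) therefore cannot be increased.

## 5. CONCLUSION

Under a locally Lipschitz Hessian, a local error bound and the necessary acceptance condition (5), the convergence theorem of [6] follows from the inequality (11) and the inclusion $D_{k+1}\subset D_k$. The argument uses only the mean value inequality and the intersection property of nested compact sets. It also gives an explicit radius of convergence and the sharp order $1+\sigma$ for the iterates.
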